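\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}|}
\newcommand{\bI}{\mathbb I}
\newcommand{\bE}{\mathbb E}
\newcommand{\bH}{\mathbf H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\sN}{\mathsf N}
\DeclareMathOperator{\Tr}{Tr}

\title{Classical shadows meet von Neumann's macroscopic observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Von Neumann postulated that the macroscopic observables of a large quantum system are close to observables that commute exactly, and Ogata proved this for a fixed number of translation-invariant observables. We determine how many observables can be made to commute at once. Any $M=e^{o(n)}$ observables of $n$ qubits that are bounded in the local norm of [De Palma \emph{et al.}, arXiv:2309.08426] lie within $o(n)$ of commuting observables in operator norm, and this fails for $M=e^{\Omega(n)}$. If the interactions share a summable envelope, as finite-range and mean-field interactions do, the worst-case error is $\Theta\left(n^{3/5}(\ln M)^{2/5}\right)$ for all $n\le M\le 2^n$. The proof combines a gentle version of classical shadows with an isoperimetric inequality for quantum Lipschitz observables. As an application, quantum Wasserstein discriminators built from subexponentially many local observables are classical in a suitable basis.
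\end{abstract}

\section{Introduction}
The energy and the components of the magnetization of a large spin system do not commute, and yet they are routinely measured together. Von Neumann proposed that what is really measured is a family of nearby commuting observables \cite{vN}. Small commutators are not enough to justify this proposal. Two almost commuting self-adjoint matrices are close to commuting ones \cite{Lin,KS}, but three need not be \cite{Dav}. Ogata proved that any fixed family of translation-invariant extensive observables of $n$ spins lies within $o(n)$ of a commuting family \cite{Ogata}. Her proof gives no rate. For the three components of the total spin of $n$ qubits, Herrera obtained the errors $O(n^{6/7})$, with explicit constants, and $O(n^{4/5})$ \cite{Herrera}.

Quantum learning theory suggests that much larger families should behave classically. Classical shadows predict $M$ local observables at a cost logarithmic in $M$ \cite{HKP}. De Palma, Klein and Pastorello introduced a local norm on the observables, and showed that a shadow made from $O(\log n)$ copies can replace the state on the whole unit ball of this norm \cite{DKP}. However, a shadow is not a quantum state, and the values it predicts may be incompatible with every state. These results do not tell us whether the observables themselves are close to a classical system.

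In this paper, we prove that they are, as long as their number is subexponential. For any $e^{o(n)}$ observables with bounded local norm there is one orthonormal basis in which all of them are diagonal up to an error $o(n)$ in operator norm (Theorem \ref{thm:threshold}). No geometry and no symmetry are required, and the statement fails for $e^{\Omega(n)}$ observables. When the interactions have a common summable envelope, we find the worst-case error up to a constant factor. It is
\begin{equation}\label{eq:law}
\Theta\left(n^{3/5}\,(\ln M)^{2/5}\right),\qquad n\le M\le 2^n
\end{equation}
(Theorems \ref{thm:upper} and \ref{thm:lower}). A single shadow measures each of the same observables with added noise $O(\sqrt n)$, whatever their number. Hence, already for $M=n$, making the observables commute is polynomially more expensive than measuring them jointly.

The upper bounds have three ingredients. First, a noisy and coarse-grained shadow can be measured gently, so that the system is left in an approximate joint eigenstate. Second, the Hamming distance from a set of shadows defines a Lipschitz observable in the sense of quantum optimal mass transport \cite{DMTL}. An isoperimetric inequality for this observable shows that there are many more approximate joint eigenstates than are needed to store the outcome of the measurement. Third, this spare room allows us to turn the measurement into a basis. We work with qubits, and we make no claim that the basis can be implemented efficiently.

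Section \ref{sec:norm} contains the definitions, and Section \ref{sec:shadows} constructs the gentle shadows. In Section \ref{sec:round} we convert them into commuting observables, and in Section \ref{sec:rate} we prove the main theorems. Section \ref{sec:app} gives applications and Section \ref{sec:concl} lists open problems. Appendix \ref{app:related} discusses related works and the origin of the techniques, and Appendix \ref{app:lem} collects the auxiliary lemmas.

\section{The joint local norm}\label{sec:norm}

\subsection{Notation}
Let $[n]=\{1,\ldots,n\}$ and $\cH=(\mathbb C^2)^{\otimes n}$. For $\Lambda\subseteq[n]$, $\mathcal O_\Lambda$ is the set of the self-adjoint operators acting only on the qubits in $\Lambda$. We write $\|\cdot\|$ for the operator norm and for the Euclidean norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\|\cdot\|_\infty$ for the maximum norm on $\mathbb R^M$. The letter $P$ denotes a tensor product of Pauli matrices other than the identity. We identify $P$ with its support in expressions such as $|P|$ and $P\ni x$.

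The letter $C$ denotes absolute constants, whose value can change from line to line. We always assume that $n$ exceeds a sufficiently large absolute constant. Our upper bounds are trivial otherwise.

\subsection{Lipschitz constant, local norm and distance from commutativity}

\begin{defn}[Quantum Lipschitz constant \cite{DMTL}]
For $G\in\mathcal O_{[n]}$,
\begin{equation}
\|G\|_L=2\max_{x\in[n]}\ \min_{G'\in\mathcal O_{[n]\setminus\{x\}}}\|G-G'\|\,.
\end{equation}
\end{defn}

\begin{defn}[Joint local norm]
Fix penalties $1=c_1\le c_2\le\ldots$. For a tuple of observables $\bH=(H_1,\ldots,H_M)$ we set
\begin{equation}
\|\bH\|_{\mathrm{loc}}=2\min\left\{\max_{x\in[n]}\sum_{\Lambda\ni x}c_{|\Lambda|}\max_{j}\|H_{j,\Lambda}\| : H_j=\sum_{\Lambda\subseteq[n]}H_{j,\Lambda}\,,\ H_{j,\Lambda}\in\mathcal O_\Lambda\right\}.
\end{equation}
\end{defn}

\begin{rem}
For $M=1$ this is the local quantum norm of \cite{DKP}. The joint local norm is $O(1)$, independently of $M$, for Hamiltonians with bounded terms of bounded range on a given lattice. The same holds for two-body interactions with a given summable decay, and for mean-field interactions of bounded order. The couplings can vary arbitrarily with the position and with $j$.
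\end{rem}

\begin{defn}[Distance from commutativity]
\begin{equation}
\cD(\bH)=\min\left\{\max_j\|H_j-\tilde H_j\| : \tilde H_j\in\mathcal O_{[n]}\,,\ [\tilde H_i,\tilde H_j]=0\ \ \forall\,i,j\right\}.
\end{equation}
\end{defn}
The approximants act on the original $n$ qubits, without ancillas. Adding multiples of the identity to the $H_j$ does not change $\cD(\bH)$.

For $0\le k\le n$, let $\Phi_k$ be the channel that replaces the first $k$ qubits with maximally mixed qubits. It is a self-adjoint conditional expectation, and it deletes the Pauli strings that meet $[k]$.

\begin{defn}
A tuple of traceless observables $H_j=\sum_P\alpha_{j,P}\,P$ is \emph{normalized} if
\begin{equation}\label{eq:normalized}
\sum_{P\ni x}3^{|P|}\,|\alpha_{j,P}|\le1\qquad\forall\,j,x\,.
\end{equation}
It has an \emph{envelope} if, more strongly, there are weights $w_P$ such that
\begin{equation}\label{eq:envelope}
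|\alpha_{j,P}|\le w_P\quad\forall\,j,P\,,\qquad\sum_{P\ni x}|P|\,3^{|P|}\,w_P\le1\quad\forall\,x\,.
\end{equation}
It is \emph{closed} if each $\Phi_k(H_j)$ is a member of the tuple.
\end{defn}

\section{Gentle classical shadows}\label{sec:shadows}
In this section and in the next, $\bH$ is a normalized tuple of $M$ observables and
\begin{equation}
L=\ln(n^2M)\,.
\end{equation}

\subsection{The classical shadow as an isometry}
The protocol of \cite{HKP} measures a uniformly random Pauli matrix $\sigma^{b_x}$ on each qubit $x$, with outcome $u_x$. The \emph{record} $s=(b_x,u_x)_{x\in[n]}$ belongs to $\Omega=([3]\times\{\pm1\})^n$, which we endow with the Hamming distance over the $n$ sites. Let $\ket{b,u}$ be the eigenvector of $\sigma^b$ with eigenvalue $u$. The vectors $\ket s=\bigotimes_x\ket{b_x,u_x}\ket{b_x}$ form an orthonormal basis of $\mathcal K=\cH\otimes(\mathbb C^3)^{\otimes n}$, and we identify functions on $\Omega$ with diagonal operators on $\mathcal K$. The protocol amounts to applying the isometry
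\begin{equation}
V\psi=\psi\otimes\ket+^{\otimes n}\,,\qquad\ket+=\frac{\ket1+\ket2+\ket3}{\sqrt3}\,,
\end{equation}
and measuring this basis.

Let $\Pi_P$ project onto the choices of bases that agree with $P$ on its support. Then $\chi_P=P\otimes\Pi_P$ is a function on $\Omega$ with values in $\{0,\pm1\}$, and the shadow estimate of $H_j$ is
\begin{equation}
z_j(s)=\sum_P3^{|P|}\,\alpha_{j,P}\,\chi_P(s)\,.
\end{equation}
We have $V^\dagger z_jV=H_j$. By \eqref{eq:normalized}, $\|z(s)\|_\infty\le n$, and changing $s$ at one site moves $z(s)$ by at most $2$ in the maximum norm. Let $\pi_x$ project the ancilla of the site $x$ onto $\ket+$. We define the error operators and the number of excited ancillas by
\begin{equation}
O_j=z_j-H_j\otimes\bI\,,\qquad\sN=\sum_x(\bI-\pi_x)\,.
\end{equation}

\begin{lem}\label{lem:number}
We have $O_j^2\le4n\,(\sN+\bI)$. In particular, $\|z_jV-VH_j\|\le2\sqrt n$.
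\end{lem}
\begin{proof}
Write $O_j=\sum_PO_P$ with $O_P=\alpha_{j,P}\,P\otimes(3^{|P|}\Pi_P-\bI)$, so that $\sum_{P\ni x}\|O_P\|\le1$. Let $\pi_P=\prod_{x\in P}\pi_x$ and $B=\sum_PO_P\pi_P$. Since $\pi_PO_P\pi_P=0$, we have $B^\dagger=\sum_P\pi_PO_P(\bI-\pi_P)$. Hence, both $\|(O_j-B)\phi\|$ and $\|B^\dagger\phi\|$ are at most
\begin{equation}
\sum_P\|O_P\|\,\|(\bI-\pi_P)\phi\|\le\sqrt{n\,\bra\phi\sN\ket\phi}\,,
\end{equation}
where we used the Cauchy--Schwarz inequality and $\bI-\pi_P\le\sum_{x\in P}(\bI-\pi_x)$. Only overlapping strings contribute to $[B^\dagger,B]$, so its norm is at most $2n$ and $\|B\phi\|^2\le\|B^\dagger\phi\|^2+2n\|\phi\|^2$. The first claim follows, and the second holds because $\sN V=0$.
\end{proof}

\subsection{Gentle coarse-grainings}

\begin{defn}
A \emph{coarse-graining} is a finite family of functions $p_y:\Omega\to[0,1]$ with $\sum_yp_y=1$. Its Kraus operators are $K_y=\sqrt{p_y}$. It is \emph{$\epsilon$-gentle} if there are estimates $\zeta(y)\in\mathbb R^M$ such that
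\begin{align}
\sum_yp_y(s)\,\|\zeta(y)-z(s)\|_\infty^2&\le\epsilon^2\,,\label{eq:G1}\\
\sum_y\|O_{j(y)}K_yV\psi\|^2&\le\epsilon^2\label{eq:G2}
\end{align}
for every record $s$, every unit vector $\psi\in\cH$ and every map $y\mapsto j(y)\in[M]$.
\end{defn}

Condition \eqref{eq:G2} requires that the estimates remain correct after the measurement, even for an observable chosen after seeing the outcome. We set
\begin{equation}
h(s,s')=\sum_y\left(\sqrt{p_y(s)}-\sqrt{p_y(s')}\right)^2,\qquad\mathcal E(p)=\max_s\sum_{s'\sim s}h(s,s')\,,
\end{equation}
where the last sum runs over the $5n$ neighbors of $s$.

\begin{lem}\label{lem:rough}
The left-hand side of \eqref{eq:G2} is at most $4n\,(1+\mathcal E(p))$.
\end{lem}
\begin{proof}
Let $\phi=V\psi$, so that $(\bI-\pi_x)K_y\phi=[K_y,\pi_x]\phi$. The rows of $\pi_x$ have norm at most one, and $\pi_x$ connects only records that agree outside $x$. By the Cauchy--Schwarz inequality,
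\begin{equation}
\sum_y\bra\phi K_y\sN K_y\ket\phi=\sum_{x,y}\|[K_y,\pi_x]\phi\|^2\le\sum_s\sum_{s'\sim s}h(s,s')\,|\phi(s')|^2\le\mathcal E(p)\,.
\end{equation}
We conclude with Lemma \ref{lem:number}.
\end{proof}

\begin{prop}\label{prop:subset}
Let $L\le n$, and assume that all the strings appearing in $\bH$ have $|P|\le q$. Then there is an $\epsilon$-gentle coarse-graining with $\epsilon=Cn\,(L/n)^{1/(4q+2)}$.
\end{prop}
\begin{proof}
Let $S$ contain each site independently with probability $\gamma=(L/n)^{1/(2q+1)}$, let $y=(S,s|_S)$, and set $\zeta_j(y)=\sum_{P\subseteq S}(3/\gamma)^{|P|}\alpha_{j,P}\,\chi_P(s)$. Given $s$, this variable has mean $z_j(s)$, and it changes by at most $\gamma^{-q}$ when a site enters or leaves $S$. By Lemma \ref{lem:subg}, the left-hand side of \eqref{eq:G1} is at most $C\gamma^{-2q}nL=C\gamma n^2$. Neighboring records have $h(s,s')=2\gamma$, so Lemma \ref{lem:rough} gives the same bound for \eqref{eq:G2}.
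\end{proof}

\subsection{The optimal coarse-graining}
To reach the rate \eqref{eq:law}, we add Gaussian noise to the shadow and keep as few bits of the result as possible. Assume that $\bH$ has an envelope, and consider only the strings with $w_P>0$. Define the real vectors $f(s)$ and $g_j$ by
\begin{equation}
f_P(s)=\sqrt{3^{|P|}w_P}\;\chi_P(s)\,,\qquad g_{j,P}=\sqrt{3^{|P|}/w_P}\;\alpha_{j,P}\,.
\end{equation}
Then $z_j(s)=\langle g_j,f(s)\rangle$, and both vectors have squared norm at most $n$. Let $\xi$ be a standard Gaussian vector and $0<\gamma\le1/2$. Any finite measurable partition of the Euclidean space into cells $U_y$ defines the \emph{Gaussian coarse-graining}
\begin{equation}
p_y(s)=\mathbb P\left[\sqrt\gamma\,f(s)+\xi\in U_y\right].
\end{equation}
We discard the cells of measure zero, so that $p_y>0$.

\begin{lem}\label{lem:gauss}
Consider a Gaussian coarse-graining with at most $e^\kappa$ cells, where $\kappa\ge L$, and let $\lambda=\gamma\kappa+\gamma^4n$. Then $\mathcal E(p)\le C\lambda$. Moreover, for every unit vector $\phi\in\mathcal K$ and every map $y\mapsto j(y)$,
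\begin{equation}\label{eq:comm}
\sum_y\left\|[O_{j(y)},K_y]\,\phi\right\|^2\le C\left(\gamma Ln+\lambda^2+1\right).
\end{equation}
\end{lem}

\begin{proof}
\emph{Likelihood ratios.} Fix $s$. Consider records $s_t$ that differ from $s$ only on nonempty regions $\Lambda_t$, and weights $\mu_t>0$ such that
\begin{equation}\label{eq:moves}
\sum_{t:\,\Lambda_t\ni x}3^{|\Lambda_t|}\mu_t\le1\qquad\forall\,x\,.
\end{equation}
Let $\delta_t=\sqrt\gamma\,(f(s_t)-f(s))$. From \eqref{eq:envelope} we get $\|\delta_t\|^2\le4\gamma|\Lambda_t|$ and, for any vector $v$,
\begin{equation}\label{eq:bessel}
\sum_t\mu_t\langle\delta_t,v\rangle^2\le4\gamma\sum_t\mu_t|\Lambda_t|\sum_{P\cap\Lambda_t\neq\emptyset}\frac{v_P^2}{|P|}\le4\gamma\|v\|^2\,.
\end{equation}
Let $y$ be the cell of $\sqrt\gamma f(s)+\xi$, and let $\ell_t=\exp(\langle\delta_t,\xi\rangle-\|\delta_t\|^2/2)$. Then
\begin{equation}
r_t:=\frac{p_y(s_t)}{p_y(s)}=\bE[\ell_t\,|\,y]=1+a_t+e_t\,,
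\end{equation}
where $a_t$ and $e_t$ are the conditional expectations given $y$ of the centered versions of $\min(\ell_t,2)$ and $(\ell_t-2)_+$, respectively. Note that $|a_t|\le2$.

If $\|\delta_t\|\le1$, the $L^2$ norm of $(\ell_t-2)_+\le|\ell_t-1|^8$ is at most $C\|\delta_t\|^8$. Otherwise, it is at most $e^{\|\delta_t\|^2/2}\le\|\delta_t\|^8e^{|\Lambda_t|}$. In both cases
\begin{equation}\label{eq:e}
\left(\bE\,e_t^2\right)^{1/2}\le C\gamma^4\,3^{|\Lambda_t|}\,.
\end{equation}
By \eqref{eq:bessel}, the map $\xi\mapsto(\sqrt{\mu_t}\min(\ell_t,2))_t$ is $4\sqrt\gamma$-Lipschitz. Lemma \ref{lem:subg} and Jensen's inequality give, for any real vector $\theta$,
\begin{equation}\label{eq:a}
\bE\exp\Big(\sum_t\theta_t\sqrt{\mu_t}\,a_t\Big)\le e^{8\gamma\|\theta\|^2}\,.
\end{equation}
Keeping a single value of $y$ on the left-hand side and optimizing $\theta$, we obtain
\begin{equation}\label{eq:chang}
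\sum_t\mu_t\,a_t^2\le32\gamma\ln\frac1{p_y(s)}\,.
\end{equation}
Distinguishing the cases $|e_t|\le|a_t|$ and $|e_t|>|a_t|$, we see that
\begin{equation}\label{eq:sqrt}
(\sqrt{r_t}-1)^2\le\min\left\{(r_t-1)^2,|r_t-1|\right\}\le4a_t^2+2|e_t|\,.
\end{equation}
Since the entropy of $y$ is at most $\kappa$, it follows that
\begin{equation}\label{eq:hell}
\sum_t\mu_t\,h(s,s_t)=\sum_t\mu_t\,\bE(\sqrt{r_t}-1)^2\le C\lambda\,.
\end{equation}
Choosing the neighbors of $s$ with $\mu_t=1/15$ proves $\mathcal E(p)\le C\lambda$.

\emph{Commutators.} Up to a phase, $P\otimes\bI$ maps $\ket s$ to a basis vector $\ket{Ps}$, and $s\mapsto Ps$ is an involution that acts only on the support of $P$. We apply the bounds above with $t=P$, $s_t=Ps$ and $\mu_t=w_P$. Since $z_j$ commutes with $K_y$,
\begin{equation}
\bra s[O_j,K_y]\ket\phi=\sqrt{p_y(s)}\sum_Pv_{j,P}\,(\sqrt{r_P}-1)\,,\qquad|v_{j,P}|\le w_P\,|\phi(Ps)|\,,
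\end{equation}
where $v_{j,P}$ depends on $s$ but not on $y$. Let $\eta_P=\min\{(\sqrt{r_P}-1)^2,4a_P^2\}$. The identity $2(\sqrt r-1)=(r-1)-(\sqrt r-1)^2$ and \eqref{eq:sqrt} give $|2(\sqrt{r_P}-1)-a_P|\le\eta_P+3|e_P|$. Therefore, the left-hand side of \eqref{eq:comm} is at most a constant times
\begin{equation}\label{eq:three}
\sum_s\bE\left[\max_j\Big|\sum_Pv_{j,P}\,a_P\Big|^2+\Big(\sum_Pw_P|\phi(Ps)|\,|e_P|\Big)^2+\Big(\sum_Pw_P|\phi(Ps)|\,\eta_P\Big)^2\right].
\end{equation}
By \eqref{eq:a} and Lemma \ref{lem:subg}, the first term contributes at most $C\gamma L\sum_{s,P}w_P|\phi(Ps)|^2\le C\gamma Ln$. By \eqref{eq:e} and Minkowski's inequality, the second contributes at most $C\gamma^8n^2$.

In the third term, the outcomes with $p_y(s)<e^{-2\kappa}$ have total probability at most $e^{-\kappa}\le n^{-2}$. Since $\eta_P\le16$, they contribute at most $C$. For the other outcomes, \eqref{eq:chang} gives $\sum_Pw_P\eta_P\le C\gamma\kappa$. By the Cauchy--Schwarz inequality, they contribute at most
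\begin{equation}
C\gamma\kappa\sum_{s,P}w_P\,h(s,Ps)\,|\phi(Ps)|^2=C\gamma\kappa\sum_s|\phi(s)|^2\sum_Pw_P\,h(s,Ps)\le C\lambda^2\,,
\end{equation}
where we used the symmetry of $h$ and \eqref{eq:hell}.
\end{proof}

\begin{prop}\label{prop:gentle}
If $\bH$ has an envelope and $L\le n/32$, there is a $Cn^{3/5}L^{2/5}$-gentle coarse-graining.
\end{prop}

\begin{proof}
Set $\gamma=(L/n)^{1/5}$, $\epsilon=\gamma^2n=n^{3/5}L^{2/5}$ and $\kappa=Ln^2/\epsilon^2$. Then
\begin{equation}\label{eq:param}
\gamma\kappa=\epsilon\,,\qquad\gamma Ln\le nL/\gamma=\gamma^4n^2=\epsilon^2\,.
\end{equation}
We first build a net for $z(\Omega)$. Given $s$, start from $f'=0$. As long as $|\langle g_j,f(s)-f'\rangle|>\epsilon$ for some $j$, add to $f'$ the vector $\pm\epsilon g_j/n$ with the sign of this scalar product. Each step decreases $\|f(s)-f'\|^2$ by at least $\epsilon^2/n$, so there are at most $n^2/\epsilon^2$ steps. The possible final vectors $(\langle g_j,f'\rangle)_j$ form an $\epsilon$-net in the maximum norm with at most $(2M+1)^{n^2/\epsilon^2}\le e^\kappa$ points.

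Let $y=\zeta(y)$ be the point of the net closest to $(\langle g_j,f(s)+\xi/\sqrt\gamma\rangle)_j$, with ties broken in a fixed order. This defines a Gaussian coarse-graining. We have $\|y-z(s)\|_\infty\le\epsilon+2\gamma^{-1/2}\max_j|\langle g_j,\xi\rangle|$, so Lemma \ref{lem:subg} and \eqref{eq:param} bound the left-hand side of \eqref{eq:G1} by $C\epsilon^2$.

Now fix a map $j(y)$, and merge the cells on which it takes the same value. We get a second Gaussian coarse-graining $p'_j=\sum_{y:\,j(y)=j}p_y$, with Kraus operators $K'_j$ and at most $M\le e^L$ cells. By construction,
\begin{equation}
\sum_y\|K_yO_{j(y)}V\psi\|^2=\sum_j\|K'_jO_jV\psi\|^2\,.
\end{equation}
For both coarse-grainings the right-hand side of \eqref{eq:comm} is at most $C\epsilon^2$. Exchanging the order of the operators on both sides, and then applying Lemma \ref{lem:rough} to $p'$, we get
\begin{equation}
\Big(\sum_y\|O_{j(y)}K_yV\psi\|^2\Big)^{1/2}\le\Big(\sum_j\|O_jK'_jV\psi\|^2\Big)^{1/2}+C\epsilon\le2\sqrt{n\,(1+\mathcal E(p'))}+C\epsilon\,.
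\end{equation}
Finally, Lemma \ref{lem:gauss} with $L$ in place of $\kappa$ gives $n\,\mathcal E(p')\le C(\gamma Ln+\gamma^4n^2)\le C\epsilon^2$.
\end{proof}

\section{From gentle shadows to commuting observables}\label{sec:round}
Throughout this section we assume that the normalized tuple $\bH$ has an $\epsilon$-gentle coarse-graining with
\begin{equation}\label{eq:eps}
\sqrt{nL}+\sqrt n\ln n\le\epsilon\le n\,.
\end{equation}
In particular, $M\le e^n$. Let $R=C_0\epsilon$, where $C_0$ is a sufficiently large absolute constant. We say that a state $\omega$ is \emph{localized at $s$} if
\begin{equation}
\Tr\left[\omega\,(H_j-z_j(s))^2\right]\le R^2\qquad\forall\,j\,,
\end{equation}
and we set $\Omega_*=\{s\in\Omega:\|z(s)\|_\infty>R\}$.

\subsection{Approximate joint eigenstates}

\begin{lem}\label{lem:iso}
Let $\|G\|_L\le1$, and let $N(t)$ be the number of eigenvalues of $G$ not exceeding $t$. Then $N(t+2\sqrt n)\ge\min\{2N(t),2^{n-1}\}$.
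\end{lem}
\begin{proof}
Assume $N':=N(t+2\sqrt n)\le2^{n-1}$, and let $X=(t+2\sqrt n-G)_+$, which has rank at most $N'$. Each single-qubit Pauli matrix $\sigma$ satisfies $\|[\sigma,G]\|\le1$. In an eigenbasis of $G$, the entries of $[\sigma,X]$ are bounded in modulus by those of $[\sigma,G]$, and they vanish outside the union of $N'$ rows and $N'$ columns. Hence $\|[\sigma,X]\|_2^2\le2N'$. Expanding $X$ in Pauli strings, we get
\begin{equation}
2n\,N(t)\le\frac{\Tr X^2}2\le\Tr X^2-\frac{(\Tr X)^2}{2^n}\le\frac18\sum_\sigma\|[\sigma,X]\|_2^2\le nN'\,.\qedhere
\end{equation}
\end{proof}

\begin{lem}\label{lem:hall}
Let $A\subseteq\Omega_*$, and assume that $1_AV$ has $N\ge1$ singular values larger than $n^{-2}$. Then, for any state $\tau$ there are $s\in A$ and a state $\omega$ localized at $s$ with $\Tr[\omega\tau]\le1/(n^{12}N)$.
\end{lem}
\begin{proof}
In this proof the constants $C$ do not depend on $C_0$. Let $F(s)$ be the Hamming distance from $s$ to $A$, and let $G=V^\dagger FV$. For each $x$, $F$ is within $1/2$ of a function that does not depend on the site $x$, so $\|G\|_L\le1$.

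A rescaled Chebyshev polynomial $Q$ of degree $r\le C\sqrt n\ln n$ satisfies $Q(0)=1$ and $|Q|\le n^{-3}$ on $[1,n]$, so that $\|VV^\dagger-Q(\sN)\|\le n^{-3}$. Any unit vector in the span of the $N$ leading right singular vectors of $1_AV$ has the form $\psi=V^\dagger1_A\phi$ with $\|\phi\|\le n^2$. Since $Q(\sN)1_A\phi$ is supported on $\{F\le r\}$, we get $\|1_{\{F>r\}}V\psi\|\le1/n$ and $\bra\psi G\ket\psi\le r+1$. Thus $G$ has at least $N$ eigenvalues not exceeding $r+1$. Applying Lemma \ref{lem:iso} $O(\ln n)$ times, we find a spectral subspace of dimension at least $\min\{4n^{12}N,2^{n-1}\}$ on which $G\le C\epsilon$.

Let $\rho$ be the maximally mixed state on this subspace. Its record $s$ satisfies
\begin{equation}\label{eq:near}
\bE\min_{s'\in A}\|z(s)-z(s')\|_\infty\le2\Tr[\rho\,G]\le C\epsilon\,.
\end{equation}
If the dimension were at least $2^{n-1}$, the law of $s$ would be at most twice the uniform law, and Lemma \ref{lem:subg} would give $\bE\|z(s)\|_\infty\le C\sqrt{nL}$. For $C_0$ large, this contradicts \eqref{eq:near} and $A\subseteq\Omega_*$. Hence $\|\rho\|\le1/(4n^{12}N)$.

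We now perform the gentle measurement on $\rho$ and discard the ancillas. We can write $K_y=\sum_bK_{y,b}\otimes\ket b\bra b$, where the $K_{y,b}$ are self-adjoint and $\sum_yK_{y,b}^2=\bI$. The outcome $y$ has probability $q_y$ and leaves the state $\rho_y$, where
\begin{equation}
q_y\,\rho_y=3^{-n}\sum_bK_{y,b}\,\rho\,K_{y,b}\,.
\end{equation}
We claim that
\begin{gather}
\sum_yq_y\Tr[\rho_y\tau]\le\|\rho\|\,,\qquad\sum_yq_y\min_{s'\in A}\|\zeta(y)-z(s')\|_\infty\le C\epsilon\,,\nonumber\\
\sum_yq_y\max_j\Tr\left[\rho_y\,(H_j-\zeta_j(y))^2\right]\le4\epsilon^2\,.
\end{gather}
The first bound holds because the average channel is unital. The second follows from \eqref{eq:G1} and \eqref{eq:near}. For the third, let $j(y)$ attain the maximum, write $H_j\otimes\bI-\zeta_j=(z_j-\zeta_j)-O_j$, and apply \eqref{eq:G1} and \eqref{eq:G2} to the eigenvectors of $\rho$. By Markov's inequality, for some $y$ each of the three averaged quantities is at most four times its bound. For $C_0$ large, $\omega=\rho_y$ has the required properties.
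\end{proof}

\begin{prop}\label{prop:room}
There are positive semidefinite operators $E_s$ on $\cH$, $s\in\Omega$, and, for each $s\in\Omega_*$ with $E_s\neq0$, a state $\omega_s$ localized at $s$, such that
\begin{gather}
\frac{\bI}2\le\sum_sE_s\le\bI\,,\qquad\sum_s(H_j-z_j(s))\,E_s\,(H_j-z_j(s))\le9n\,\bI\quad\forall\,j\,,\label{eq:povm}\\
\sum_{s\in\Omega_*}\Tr[E_s]\,\omega_s\le n^{-10}\,\bI\,.\label{eq:room}
\end{gather}
\end{prop}
\begin{proof}
In the variables $E_s$ and $\Tr[E_s]\,\omega_s$, the conditions other than \eqref{eq:room} define a compact convex set. By the minimax theorem, it suffices to find for each state $\tau$ a point of this set with $\sum_{s\in\Omega_*}\Tr[E_s]\Tr[\omega_s\tau]\le n^{-10}$.

For $s\in\Omega_*$, let $g(s)$ be the minimum of $\Tr[\omega\tau]$ over the states localized at $s$, and let $\omega_s$ attain it. If there is no such state, set $g(s)=\infty$. Consider the sets $A_\infty=\{g=\infty\}$ and $A_i=\{2^{-i-1}<g\le2^{-i}\}$ for $0\le i<2n$. By Lemma \ref{lem:hall}, $1_{A_i}V$ has at most $2^{i+1}n^{-12}$ singular values larger than $n^{-2}$, and $1_{A_\infty}V$ has none.

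In each of these $2n+1$ blocks of rows of $V$, set to zero the singular values not exceeding $n^{-2}$. The resulting operator $V'$ satisfies $V'^\dagger V'\le\bI$ and $\|V-V'\|\le n^{-2}\sqrt{2n+1}$. Lemma \ref{lem:number} then gives $\|z_jV'-V'H_j\|\le3\sqrt n$. Therefore, the operators $E_s=V'^\dagger\ket s\bra sV'$ satisfy \eqref{eq:povm} and vanish on $A_\infty$, and
\begin{equation}
\sum_{s\in\Omega_*\setminus A_\infty}g(s)\Tr E_s\le\sum_{i<2n}2^{-i}\,2^{i+1}n^{-12}+4^{-n}\,2^n\le n^{-10}\,.\qedhere
\end{equation}
\end{proof}

\subsection{Construction of the commuting observables}

\begin{thm}\label{thm:round}
Let $\bH$ be a normalized closed tuple with an $\epsilon$-gentle coarse-graining, where $\epsilon\ge\sqrt{nL}+\sqrt n\ln n$. Then $\cD(\bH)\le C\epsilon$.
\end{thm}

\begin{proof}
Since $\|H_j\|\le n$, we can assume \eqref{eq:eps}. For $M$-tuples of self-adjoint matrices, possibly of different sizes, write $\mathbf A\approx\mathbf B$ if there are zero blocks and a unitary $U$ with $\|U(A_j\oplus0)U^\dagger-B_j\oplus0\|\le C\epsilon$ for all $j$. Taking direct sums of such relations does not increase the constant. We will use transitivity only a bounded number of times. Choose $m$ with $n^6\le2^m<2n^6$.

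\emph{Step 1: embedding $\bH$ in a commuting tuple.}
Take $E_s$ and $\omega_s$ from Proposition \ref{prop:room}, with $\omega_s=0$ for $s\notin\Omega_*$, and let $D=\sum_s\Tr E_s$. Sample a record $s$ and a unit vector $\phi$ from an eigenbasis of $E_s$, with probability equal to the eigenvalue divided by $D$. Draw $\lceil n^3D\rceil=:BD$ independent pairs $(s_i,\phi_i)$, so that $n^3\le B\le2n^3$. By Lemma \ref{lem:chernoff} and a union bound, with positive probability
\begin{gather}
\frac B4\,\bI\le\sum_i\ket{\phi_i}\bra{\phi_i}\le6B\,\bI\,,\label{eq:s1}\\
\sum_i(H_j-z_j(s_i))\ket{\phi_i}\bra{\phi_i}(H_j-z_j(s_i))\le54nB\,\bI\quad\forall\,j\,,\label{eq:s2}\\
\sum_i\Tr_{[m]}\omega_{s_i}\le6n\,\bI\,.\label{eq:s3}
\end{gather}
Indeed, the summands in the three lines have norm at most $1$, $4n^2$ and $1$, and the mean of the last sum is at most $B\,2^mn^{-10}\,\bI\le n\,\bI$. We fix such a sample.

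For $0\le k\le n$, let $H_j^{(k)}=\Phi_k(H_j)$, and let $z^{(k)}_j(s)$ be its shadow estimate. Since $\bH$ is closed, $z_j^{(k)}(s)$ is a coordinate of $z(s)$. Let $Z_j^{(k)}$ be the diagonal matrix with entries $z_j^{(k)}(s_i)$. Both $H_j^{(k)}$ and $Z_j^{(k)}$ change by at most one in norm when $k$ increases by one, and both vanish for $k=n$.

By \eqref{eq:s1} and \eqref{eq:s2}, Lemma \ref{lem:polar} applies to the map $\psi\mapsto B^{-1/2}(\langle\phi_i|\psi\rangle)_i$. It gives $\mathbf Z^{(k)}\approx\bH^{(k)}\oplus\mathbf A^{(k)}$ for some tuples $\mathbf A^{(k)}$. Let $I=\{i:s_i\in\Omega_*\}$. The entries of $\mathbf Z^{(k)}$ with $i\notin I$ have modulus at most $R$, so the relation remains true if we delete them, which we do from now on. Setting $\mathbf X=\bigoplus_{k=1}^n\mathbf Z^{(k)}$, we get
\begin{equation}\label{eq:swindle}
\bH\oplus\mathbf X\approx\bigoplus_{k=1}^n\left(\bH^{(k-1)}\oplus\mathbf A^{(k)}\right)\approx\bigoplus_{k=1}^n\left(\bH^{(k)}\oplus\mathbf A^{(k)}\right)\approx\mathbf X\,.
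\end{equation}
Let $\mathbf Y$ be the direct sum of $k-1$ copies of $\mathbf Z^{(k)}$ for each $k\in[n]$. Then $\mathbf Y\oplus\mathbf X$ contains $k$ copies of $\mathbf Z^{(k)}$. Replacing each $\mathbf Z^{(k)}$ with $k<n$ by $\mathbf Z^{(k+1)}$ shows that
\begin{equation}\label{eq:hotel}
\mathbf Y\oplus\mathbf X\approx\mathbf Y\,.
\end{equation}
The trace of \eqref{eq:s3} gives $|I|\le6n\,2^{n-m}$, so $\mathbf X$ and $\mathbf Y$ have size at most $2^{n-1}$.

\emph{Step 2: embedding $\mathbf Y$ in $\bH$.}
Write $\Phi_m(H_j)=\bI\otimes H_j'$, where $H_j'$ acts on the last $n-m$ qubits, and recall that $\|H_j-\Phi_m(H_j)\|\le m$. Each diagonal position $t$ of $\mathbf Y$ carries a value $z^t=z^{(k)}(s_i)$ with $i\in I$. We associate to it the state $\omega^t=\Tr_{[m]}\Phi_k(\omega_{s_i})$. The orthogonality of martingale differences gives, for any real $a$,
\begin{equation}
\Phi_k\left((H_j-a)^2\right)=(H_j^{(k)}-a)^2+\sum_{l=1}^k\Phi_k\left((H_j^{(l-1)}-H_j^{(l)})^2\right)\le(H_j^{(k)}-a)^2+n\,\bI\,.
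\end{equation}
Moreover, $\Tr_{[m]}\circ\,\Phi_k$ equals $\Tr_{[m]}$ followed by a unital channel. The localization of $\omega_{s_i}$ and \eqref{eq:s3} therefore imply
\begin{equation}\label{eq:columns}
\Tr\left[\omega^t(H_j'-z_j^t)^2\right]\le\left(m+\sqrt{R^2+n}\right)^2\le C\epsilon^2\,,\qquad\sum_t\omega^t\le6n^3\,\bI\,.
\end{equation}

Let $\Gamma$ be a random matrix with independent columns. The column $t$ is a unit eigenvector of $\omega^t$, drawn with probability equal to its eigenvalue and multiplied by a uniform random sign. Let $\Delta_j=H_j'\Gamma-\Gamma Y_j$. The signs cancel the off-diagonal entries on average, so that
\begin{equation}
\bE\,\Gamma^\dagger\Gamma=\bI\,,\qquad\bE\,\Delta_j^\dagger\Delta_j\le C\epsilon^2\,\bI\,.
\end{equation}
By \eqref{eq:columns} and Lemma \ref{lem:chernoff}, the event $\|\Gamma\Gamma^\dagger\|>36n^3$ has probability at most $2^ne^{-6n^3}$. We redefine $\Gamma=0$ on this event. Since $\|\Gamma\|^2\le2^n$ always, we still have $\bI/2\le\bE\,\Gamma^\dagger\Gamma\le\bI$. The bound on $\bE\,\Delta_j^\dagger\Delta_j$ is preserved, and now $\|\Delta_j\|^2\le144n^5$.

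Take $2^m$ independent copies $\Gamma_a$, and let $T=2^{-m/2}\sum_a\ket a\otimes\Gamma_a$, where $\ket a$ runs over a basis of the first $m$ qubits. Since $2^m\ge n^6$ and $\epsilon^2\ge n$, Lemma \ref{lem:chernoff} and a union bound show that with positive probability
\begin{equation}
\bI/4\le T^\dagger T\le6\,\bI\,,\qquad\|(\bI\otimes H_j')\,T-TY_j\|\le C\epsilon\quad\forall\,j\,.
\end{equation}
Lemma \ref{lem:polar} gives $\bH\approx\mathbf Y\oplus\mathbf B$ for some tuple $\mathbf B$. Together with \eqref{eq:hotel} and \eqref{eq:swindle}, this yields
\begin{equation}\label{eq:stable}
\bH\approx\mathbf Y\oplus\mathbf B\approx\mathbf Y\oplus\mathbf X\oplus\mathbf B\approx\bH\oplus\mathbf X\approx\mathbf X\,.
\end{equation}

\emph{Step 3: removing the zero blocks.}
Jensen's inequality and Lemma \ref{lem:subg} give $\Tr e^{\theta H_j}\le\Tr[V^\dagger e^{\theta z_j}V]\le2^ne^{n\theta^2/2}$ for all real $\theta$. Hence, $H_j$ has at most $2^{n+1}e^{-2L}\le2^{n-1}/M$ eigenvalues of modulus larger than $2\sqrt{nL}$. Setting its other eigenvalues to zero, we get operators $H_j^\flat$ with $\|H_j-H_j^\flat\|\le2\epsilon$, all supported on one subspace $\cH_0\subseteq\cH$ of dimension at most $2^{n-1}$.

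By \eqref{eq:stable}, on some space $\cH\oplus\mathbb C^r$ there are commuting self-adjoint operators $\tilde X_j$ with $\|H_j^\flat\oplus0-\tilde X_j\|\le C\epsilon$, all supported on one subspace $\cH_1$ of dimension at most $2^{n-1}$. Since $\dim(\cH_0+\cH_1)\le2^n$, some unitary $U$ fixes $\cH_0$ pointwise and maps $\cH_1$ into $\cH$. It commutes with each $H_j^\flat\oplus0$. The operators $U\tilde X_jU^\dagger$ commute, are supported on $\cH$, and lie within $C\epsilon$ of the $H_j$.
\end{proof}

\section{The optimal distance from commutativity}\label{sec:rate}
We can now prove the main results. The first uses penalties of the same form as in \cite{DKP}.

\begin{thm}\label{thm:upper}
Let $c_l=c^{l-1}/l$ with $c>10$, and let $M\ge n$. Any tuple $\bH$ of $M$ observables of $n$ qubits satisfies
\begin{equation}
\cD(\bH)\le C(c)\;n^{3/5}\,(\ln M)^{2/5}\;\|\bH\|_{\mathrm{loc}}\,,
\end{equation}
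where $C(c)$ depends only on $c$.
\end{thm}
\begin{proof}
Take an optimal decomposition and let $w_P=\sum_{\Lambda\supseteq P}\max_j\|H_{j,\Lambda}\|$. Then $|\alpha_{j,P}|\le w_P$ and
\begin{equation}\label{eq:ten}
\sum_{P\ni x}|P|\,3^{|P|}w_P\le\sum_{\Lambda\ni x}|\Lambda|\,10^{|\Lambda|}\max_j\|H_{j,\Lambda}\|\le C(c)\,\|\bH\|_{\mathrm{loc}}\,.
\end{equation}
After removing the traces and rescaling, we can thus assume \eqref{eq:envelope}. Replacing the tuple with $(\Phi_k(H_j))_{j,k}$ makes it closed, preserves the envelope and does not decrease $\cD$. The new tuple has $L=\ln(n^2(n+1)M)\le5\ln M$. If $L>n/32$, the trivial bound $\cD\le n$ suffices. Otherwise, we apply Proposition \ref{prop:gentle} and Theorem \ref{thm:round}, noting that $\sqrt{nL}+\sqrt n\ln n\le Cn^{3/5}L^{2/5}$.
\end{proof}

This rate is attained by one two-body Hamiltonian together with one-body fields.

\begin{thm}\label{thm:lower}
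For all sufficiently large $n$ and all $n\le M\le2^n$, there is a tuple $\bH$ of $M$ observables with $\|\bH\|_{\mathrm{loc}}\le2c_2+1$ and
\begin{equation}
\cD(\bH)\ge C^{-1}\,n^{3/5}\,(\ln M)^{2/5}\,.
\end{equation}
\end{thm}
\begin{proof}
Let $m$ be the least even integer not smaller than $(n/\ln M)^{1/5}$, and form $d=\lfloor n/m\rfloor$ blocks of $m$ qubits. We have $(\ln M)/6\le d\le M^{0.9}$. The remaining qubits are kept in a fixed state and play no role. Let $S^1,S^2,S^3$ be the components of the total spin of a block, let $J=m/2$, and set
\begin{equation}
h=\frac{J(J+1)-(S^1)^2-(S^2)^2}m\,.
\end{equation}
This operator has the unique ground state $\ket0=\ket{J,0}$ with energy zero, and its other eigenvalues are at least $1/m$. The vector $\ket1=(\ket{J,1}+\ket{J,-1})/\sqrt2$ has energy $1/m$. We have $\bra0S^1\ket0=\bra1S^1\ket1=0$ and $\bra1S^1\ket0=\sqrt{J(J+1)/2}\ge m/3$. A state of the block with weight $p$ outside $\ket0$ has $|\langle S^1\rangle|\le2\|S^1\|\sqrt p=m\sqrt p$, so that
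\begin{equation}\label{eq:stiff}
\langle S^1\rangle^2\le m^3\,\langle h\rangle\,.
\end{equation}
By Lemma \ref{lem:vc}, there are $a_1,\ldots,a_{M-1}\in\{\pm1\}^d$ whose empirical measure is within $CM^{-1/20}$ of the uniform measure on every half-space. We define
\begin{equation}
H_j=\sum_{b=1}^da_{j,b}\,S^1_b\quad(j<M)\,,\qquad H_M=\sum_{b=1}^dh_b\,.
\end{equation}
The one-body terms have norm $1/2$ and the two-body terms have norm $1/m$, which gives the bound on $\|\bH\|_{\mathrm{loc}}$.

Let $\{\ket v\}$ be a common eigenbasis of optimal commuting approximants. Each $H_j$ is within $\delta=2\cD(\bH)$ of its diagonal part in this basis. Fix an absolute constant $0<\nu\le1/4$ with $1/(288\nu)\ge3\ln(2/\nu)$, and let $\ell=(\nu/24)\ln M$. Suppose that
\begin{equation}\label{eq:contra}
\delta\le\min\left\{\frac{\nu d}m\,,\ \frac{m\sqrt{d\ell}}{12}\right\}.
\end{equation}
Both terms are of order $n^{3/5}(\ln M)^{2/5}$, so it suffices to derive a contradiction.

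Let $\vartheta=\sqrt{\ell/d}$, so that $\vartheta^2\le\nu/4$. Draw $j<M$ uniformly, prepare the state
\begin{equation}
\rho_j=\bigotimes_{b=1}^d\Big[(1-\nu)\ket0\bra0+\nu\ket1\bra1+a_{j,b}\,\vartheta\,\big(\ket0\bra1+\ket1\bra0\big)\Big],
\end{equation}
and measure the basis $\{\ket v\}$. The smaller eigenvalue $\nu'$ of each $2\times2$ factor satisfies $(\nu-\nu')(1-\nu-\nu')=\vartheta^2$, so $0\le\nu-\nu'\le2\vartheta^2\le\nu/2$. The relative entropy between the factor and its diagonal part is the difference of their entropies, which is at most $2\vartheta^2\ln(2/\nu)$. The diagonal part does not depend on $j$, so the Holevo bound gives
\begin{equation}\label{eq:holevo}
I(j:v)\le2\ell\ln(2/\nu)\,.
\end{equation}

Let $x_v=(\bra vS_b^1\ket v)_b\in\mathbb R^d$. In the state $\rho_j$, the observable $H_j$ has mean $t\ge\frac23m\sqrt{d\ell}$ and standard deviation at most $m\sqrt d/2$. Its diagonal part takes the value $\langle a_j,x_v\rangle$. For $\ell\ge36$, this value has root mean square deviation from $t$ at most $m\sqrt d/2+\delta\le t/4$. Furthermore, the nonnegative variable $\bra vH_M\ket v$ has mean at most $\nu d/m+\delta\le2\nu d/m$. By the inequalities of Chebyshev and Markov and by \eqref{eq:stiff}, with probability at least $1/2$
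\begin{equation}\label{eq:event}
\langle a_j,x_v\rangle\ge\tfrac13\,m\sqrt{d\ell}\qquad\text{and}\qquad\|x_v\|^2\le8\nu\,d\,m^2\,.
\end{equation}
On the other hand, fix $v$. By Hoeffding's inequality and the choice of the $a_j$, the fraction of the indices $j$ that satisfy \eqref{eq:event} is at most $e^{-\ell/(144\nu)}+CM^{-1/20}\le Ce^{-\ell/(144\nu)}$. The data-processing inequality applied to the event \eqref{eq:event} gives
\begin{equation}
I(j:v)\ge\frac\ell{288\nu}-C\ge3\ell\ln(2/\nu)-C\,,
\end{equation}
which contradicts \eqref{eq:holevo} for large $n$.
\end{proof}

Finally, we drop the common envelope and all the conditions on the penalties.

\begin{thm}\label{thm:threshold}
Fix any penalties $1=c_1\le c_2\le\ldots$. If $n\le M\le2^n$ and $\|H_j\|_{\mathrm{loc}}\le1$ for each $j\in[M]$, then
\begin{equation}\label{eq:threshold}
\cD(\bH)\le\frac{Cn}{\sqrt{\ln(n/\ln M)}}\,.
\end{equation}
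The supremum of $\cD(\bH)$ over the tuples of $M_n$ observables, each with local norm at most one, is $o(n)$ if and only if $\ln M_n=o(n)$.
\end{thm}
\begin{proof}
We can assume that $n/\ln M$ is large, since $\cD(\bH)\le n$. Let $u=\sqrt{\ln(n/(5\ln M))}$ and $q=\lfloor u/6\rfloor\ge1$. In an optimal decomposition of $H_j$, the terms with $|\Lambda|>q$ have total norm at most $n/q$. Delete them, remove the traces and divide by $10^q$. As in \eqref{eq:ten}, the resulting tuple is normalized. After closing it, we have $L\le5\ln M$, and Proposition \ref{prop:subset} and Theorem \ref{thm:round} give
\begin{equation}
\cD(\bH)\le\frac nq+C\,10^q\,n\,e^{-u^2/(4q+2)}\le\frac nq+Cn\,e^{-u/2}\,.
\end{equation}
This proves \eqref{eq:threshold}. Tuples with fewer than $n$ members can be padded with zeros, so $\ln M_n=o(n)$ is sufficient. It is necessary by Theorem \ref{thm:lower}, applied with $M=\min\{M_n,2^n\}$ along a subsequence on which $\ln M_n=\Omega(n)$.
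\end{proof}

\section{Gibbs states and quantum Wasserstein discriminators}\label{sec:app}
Our approximation holds in operator norm, so one basis serves all the states and all the linear combinations of the observables.

\begin{cor}\label{cor:app}
Let $\delta=2\cD(\bH)$, and let $\mathcal F$ be the convex hull of $\pm H_1,\ldots,\pm H_M$. There is an orthonormal basis $\{\ket v\}$ such that the following hold for all $H\in\mathcal F$ and all states $\rho$, where $E_H(v)=\bra vH\ket v$ and $p_\rho(v)=\bra v\rho\ket v$.
\begin{enumerate}
\item Each basis vector is an approximate eigenvector: $\|(H-E_H(v))\ket v\|\le\delta$.
\item For $v\sim p_\rho$, the estimate $E_H(v)$ of $\Tr[\rho H]$ has bias at most $\delta$ and root mean square error at most $\delta+\sqrt{\mathrm{Var}_\rho H}$.
\item For all $\beta\ge0$, $\left|\ln\Tr e^{-\beta H}-\ln\sum_ve^{-\beta E_H(v)}\right|\le\beta\delta$.
\end{enumerate}
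\end{cor}
\begin{proof}
In a common eigenbasis of optimal approximants, $\|H-\sum_vE_H(v)\ket v\bra v\|\le\delta$ holds for each $\pm H_j$, and hence on $\mathcal F$. The first two claims follow from the triangle inequality, and the third from Weyl's inequality.
\end{proof}

The outcome $\ket v\bra v$ is thus a single-copy shadow that is a true quantum state. If $\delta=o(n)$, the third claim shows that one classical model reproduces the free energy per qubit of all the Hamiltonians in $\mathcal F$.

The discriminator of the quantum Wasserstein generative adversarial network of \cite{Kiani} maximizes $\Tr[H(\rho-\omega)]$ over a class of observables, where $\rho$ is the target state and $\omega$ is the generated state. It was argued in \cite{DKP} that, for local discriminators, the target can be replaced by its shadow. Suppose that the class is $\mathcal F$, generated by $e^{o(n)}$ observables with bounded local norm. By Corollary \ref{cor:app} and Theorem \ref{thm:threshold},
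\begin{equation}
\max_{H\in\mathcal F}\Tr[H(\rho-\omega)]=\max_{H\in\mathcal F}\sum_vE_H(v)\left(p_\rho(v)-p_\omega(v)\right)+o(n)\,,
\end{equation}
uniformly in $\rho$ and $\omega$. Leaving computational cost aside, the generator and the discriminator can then be taken classical as well.

\section{Conclusions}\label{sec:concl}
We have proved that von Neumann's postulate holds for every subexponential family of observables with bounded local norm, and that it can fail for exponential families. For bounded joint local norm and $n\le M\le2^n$, the optimal error is of order $n^{3/5}(\ln M)^{2/5}$.

We do not know the optimal rate without a common envelope, where Theorem \ref{thm:threshold} locates only the threshold. The tuple of Theorem \ref{thm:lower} couples all the pairs of qubits in blocks of size about $(n/\ln M)^{1/5}$, and it is open whether strictly finite-range interactions allow a smaller error. It is also open whether, for polynomial $M$, the basis can be implemented by a circuit of polynomial size.

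\appendix

\section{Related works on almost commuting observables}\label{app:related}
The closest earlier results are those of Ogata \cite{Ogata}, which hold for any finite local dimension, and of Herrera \cite{Herrera}. Both concern a fixed number of observables. For two observables, the optimal form of Lin's theorem \cite{KS} gives the error $O(\sqrt n)$. The results of \cite{BK} concern the weaker normalized Hilbert--Schmidt norm, and those of \cite{FNP} concern the individual terms of one Hamiltonian.

The plan of making a tuple commute by adding a commuting summand, and of absorbing this summand by counting dimensions, comes from \cite{Ogata}, which builds on \cite{EGLP}. Equations \eqref{eq:swindle}, \eqref{eq:hotel} and \eqref{eq:stable} are finite versions of the Eilenberg swindle and of the decomposition method of Pe\l czy\'nski \cite{Pel}. Proposition \ref{prop:room} replaces the concave entropy function of \cite{Ogata}, which is not available for our families. Lemma \ref{lem:iso} adapts the argument of Gromov and Milman \cite{GM}, and spectral concentration for quantum Lipschitz observables was proved in \cite{DMTL}.

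The link between gentle measurements and differential privacy is due to Aaronson and Rothblum \cite{AR}. Adding Gaussian noise and then projecting is inspired by \cite{NTZ}. The net in Proposition \ref{prop:gentle} is the standard perceptron covering \cite{Zhang}, and \eqref{eq:chang} is analogous to the bounds of \cite{BHO} on the Fisher information of quantized data. The lower bound combines the tower of states of a planar rotor \cite{And} with an argument in the spirit of fingerprinting codes \cite{BUV}.

\section{Auxiliary Lemmas}\label{app:lem}
A centered random variable $X$ is $v$-sub-Gaussian if $\bE\,e^{\theta X}\le e^{v\theta^2/2}$ for all real $\theta$.

\begin{lem}[\cite{BLM}]\label{lem:subg}
A centered function of $n$ independent variables that changes by at most $b$ when one variable changes is $(nb^2/4)$-sub-Gaussian. A centered $b$-Lipschitz function of a standard Gaussian vector is $b^2$-sub-Gaussian. If $X_1,\ldots,X_M$ are $v$-sub-Gaussian, not necessarily independent, then $\bE\max_jX_j^2\le Cv\ln(2M)$.
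\end{lem}

\begin{lem}[Matrix Chernoff bound \cite{Tropp}]\label{lem:chernoff}
Let $S$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $b$, with $\mu_-\bI\le\bE\,S\le\mu_+\bI$ and $\mu_-\ge0$. Then
\begin{equation}
\mathbb P\left[\lambda_{\min}(S)<\mu_-/2\right]\le r\,e^{-\mu_-/(8b)}\,,\qquad\mathbb P\left[\lambda_{\max}(S)>6\mu_+\right]\le r\,e^{-\mu_+/b}\,.
\end{equation}
\end{lem}

\begin{lem}[Vapnik--Chervonenkis bound {\cite[Section 8.3]{Ver}}]\label{lem:vc}
Let $\hat\mu$ be the empirical measure of $N$ independent samples from a probability measure $\mu$ on $\mathbb R^d$. Then $\bE\sup_A|\hat\mu(A)-\mu(A)|\le C\sqrt{d/N}$, where $A$ runs over the half-spaces.
\end{lem}

\begin{lem}\label{lem:polar}
Let $\mathbf A$ and $\mathbf B$ be tuples of self-adjoint matrices. Assume that $\bI/4\le T^\dagger T\le6\,\bI$ and that $\|B_jT-TA_j\|\le\delta$ for all $j$. Then there are a self-adjoint tuple $\mathbf A'$ and a unitary $U$ such that $\|U^\dagger B_jU-A_j\oplus A_j'\|\le C\delta$ for all $j$.
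\end{lem}
\begin{proof}
Let $S=T^\dagger T$. The commutator $[A_j,S]=(A_jT^\dagger-T^\dagger B_j)T+T^\dagger(B_jT-TA_j)$ has norm at most $C\delta$. The formula
\begin{equation}
S^{-1/2}=\frac1\pi\int_0^\infty(S+t)^{-1}\,t^{-1/2}\,\mathrm dt
\end{equation}
and $S\ge\bI/4$ give $\|[A_j,S^{-1/2}]\|\le C\delta$. The isometry $W=TS^{-1/2}$ therefore satisfies $\|B_jW-WA_j\|\le C\delta$. Decompose $B_j$ with respect to the range of $W$ and its orthogonal complement. The first diagonal block is within $C\delta$ of $A_j$, and the off-diagonal blocks have norm at most $C\delta$. We take $A_j'$ to be the second diagonal block.
\end{proof}

\begin{thebibliography}{99}
\bibitem{vN} J. von Neumann. Beweis des Ergodensatzes und des $H$-Theorems in der neuen Mechanik. \emph{Z. Phys.} 57, 30 (1929).
\bibitem{Lin} H. Lin. Almost commuting selfadjoint matrices and applications. \emph{Fields Inst. Commun.} 13, 193 (1997).
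\bibitem{KS} I. Kachkovskiy and Y. Safarov. Distance to normal elements in $C^*$-algebras of real rank zero. \emph{J. Amer. Math. Soc.} 29, 61 (2016).
\bibitem{Dav} K. R. Davidson. Almost commuting Hermitian matrices. \emph{Math. Scand.} 56, 222 (1985).
\bibitem{Ogata} Y. Ogata. Approximating macroscopic observables in quantum spin systems with commuting matrices. \emph{J. Funct. Anal.} 264, 2005 (2013). arXiv:1111.5933.
\bibitem{Herrera} D. Herrera. Constructing nearby commuting matrices for reducible representations of $su(2)$ with an application to Ogata's theorem. arXiv:2212.06012.
\bibitem{HKP} H.-Y. Huang, R. Kueng and J. Preskill. Predicting many properties of a quantum system from very few measurements. \emph{Nat. Phys.} 16, 1050 (2020).
\bibitem{DKP} G. De Palma, T. Klein and D. Pastorello. Classical shadows meet quantum optimal mass transport. arXiv:2309.08426.
\bibitem{DMTL} G. De Palma, M. Marvian, D. Trevisan and S. Lloyd. The quantum Wasserstein distance of order 1. \emph{IEEE Trans. Inf. Theory} 67, 6627 (2021).
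\bibitem{Kiani} B. T. Kiani, G. De Palma, M. Marvian, Z.-W. Liu and S. Lloyd. Learning quantum data with the quantum earth mover's distance. \emph{Quantum Sci. Technol.} 7, 045002 (2022).
\bibitem{BK} M. Bansil and I. Kachkovskiy. On almost commuting matrices with respect to the normalized Hilbert--Schmidt norm. arXiv:2608.31000.
\bibitem{FNP} I. Faisal, A. Natarajan and A. Poremba. Rounding almost commuting Hamiltonians. arXiv:2605.26096.
\bibitem{EGLP} G. A. Elliott, G. Gong, H. Lin and C. Pasnicu. Abelian $C^*$-subalgebras of $C^*$-algebras of real rank zero and inductive limit $C^*$-algebras. \emph{Duke Math. J.} 85, 511 (1996).
\bibitem{Pel} A. Pe\l czy\'nski. Projections in certain Banach spaces. \emph{Studia Math.} 19, 209 (1960).
\bibitem{GM} M. Gromov and V. D. Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.} 105, 843 (1983).
\bibitem{AR} S. Aaronson and G. N. Rothblum. Gentle measurement of quantum states and differential privacy. \emph{Proc. STOC} (2019).
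\bibitem{NTZ} A. Nikolov, K. Talwar and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. \emph{Proc. STOC} (2013).
\bibitem{Zhang} T. Zhang. Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.} 2, 527 (2002).
\bibitem{BHO} L. P. Barnes, Y. Han and A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21 (2020).
\bibitem{And} P. W. Anderson. An approximate quantum theory of the antiferromagnetic ground state. \emph{Phys. Rev.} 86, 694 (1952).
\bibitem{BUV} M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{Proc. STOC} (2014).
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press (2013).
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389 (2012).
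\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press (2018).
\end{thebibliography}
\end{document}
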